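\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amsthm}

\def\E{{\sf E}}
\def\P{{\sf P}}
\newcommand{\tmix}{t_{\rm mix}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\Var}{\operatorname{Var}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\begin{document}

\title{Convergence to Stationarity of a\\ Generalized LRU-MRU Content Cache}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A $k$RU cache of capacity $B$ evicts its $k^{\rm th}$ most recently used
object, and so interpolates between Most Recently Used (MRU) and Least
Recently Used (LRU) eviction. Its invariant distribution under independent
Poisson queries is known. We ask how long the cache takes to reach it, the
state being the set of cached objects and the order of the $k$ youngest.
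For $N$ objects with Zipf query rates $n^{-\alpha}$, put
$b=\min\{B-k,N-B,\sqrt N\}$. We prove total-variation cutoff at time
$N^\alpha\log b/(1-\theta)$ in two regimes: $k$ fixed and $b\to\infty$;
and $k\to\infty$ with $\limsup k/N<1$ and $b=\sqrt N$. The constant
$\theta$ is zero unless $k$ is fixed and $\alpha>1$. For MRU it is then
$\zeta(2\alpha)/\zeta(\alpha)^2$. The main step is an inequality, valid for
arbitrary popularities, that transfers contraction from the reversible MRU
chain to the non-reversible $k$RU chain.
\end{abstract}

\section{Introduction}

Eviction policies are usually compared by their stationary hit
probabilities. Such a comparison applies only after the cache has forgotten
its initial contents, so one needs to know how long that takes.

Under the Independent Reference Model (IRM), King \cite{King} found the
invariant distribution of LRU. Convergence rates for the underlying
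move-to-front list are given in \cite{Fill96,Jonasson}. Li et al.\
\cite{Li} use conductance to bound from above the mixing times of LRU, FIFO,
RANDOM, CLIMB and some multi-level caches. Kesidis \cite{Kesidis} obtained
the invariant distribution of ``$k^{\rm th}$ Recently Used'' ($k$RU)
eviction, which is MRU for $k=1$ and LRU for $k=B$. These policies belong to
the $K$-$L$ family studied under the LRU stack model \cite{Wood,Bilardi}.

An LRU cache forgets its past for a simple reason: two copies fed the same
queries agree once $B$ distinct objects have been queried. This mechanism
fails for every $k<B$. Two copies that agree in their first $k$ ranks but
differ in content {\em never} come to agree under common queries. Instead,
the rest of the cache is shuffled like a deck of cards.

The closest earlier results therefore concern shuffles. With equal
popularities, MRU is a projection of the star-transposition shuffle
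\cite{FOW}. Cutoff for random transpositions with two distinct card weights
is proved in \cite{BBP,NY}. Hermon, Kozma and Salez \cite{HKS} prove cutoff
for a wide class of symmetric exclusion processes, at $\frac12\log N$
relaxation times. All of these chains are reversible. The $k$RU chain is not
reversible for $k\geq2$, and its successive swaps are tied together by a
move-to-front list whose length may be of order $N$. Apart from MRU with
equal popularities, we know of no earlier estimate of its mixing time for
$k<B$.

In this paper, we show that the mixing time is asymptotic to
\[
\frac{\log b}{(1-\theta)\lambda_N},\qquad b=\min\{B-k,\,N-B,\,\sqrt N\},
\]
where $\lambda_N$ is the smallest query rate, under the popularity conditions
of Theorem \ref{thm:cutoff}. These cover every Zipf exponent when $k$ is
fixed and $b\to\infty$, and also when $k\to\infty$, $\limsup k/N<1$ and
$b=\sqrt N$. The constant $\theta$ accounts for queries to a rare object
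that are immediately undone. The state we consider omits the order of the
objects below rank $k$, which never affects a hit, a miss or an eviction.

We first bound the eigenvalues of MRU. We then transfer this bound to
general $k$, and treat small caches and summable popularities by separate
arguments. A matching lower bound gives cutoff, which we specialize to Zipf
popularities. We end with a summary that lists the cases left open.

\section{Background}

\subsection{Markov model of $k$RU eviction}

Object $n\in[N]=\{1,\dots,N\}$ is queried according to a Poisson process of
rate $\lambda_n$, independently of the others. We assume
$\lambda_1\geq\dots\geq\lambda_N>0$ and write $\Lambda=\sum_n\lambda_n$.
The $B$ cached objects are ranked by recency. A queried object takes rank 1,
and a miss evicts the object of rank $k$. Throughout,
\[
1\leq k<B<N,\qquad M=N-k,\qquad m=B-k .
\]

The state is $r=(a,S)$. The {\em head} $a=(a(1),\dots,a(k))$ lists the $k$
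youngest objects, and $S$ is the set of the other $m$ cached objects.
A query for $x\in a$ moves $x$ to the front of $a$. A query for $x\notin a$,
whether a hit or a miss, causes the transition
\begin{equation}\label{move}
(a,S)\ \longrightarrow\ \big((x,a(1),\dots,a(k-1)),\ (x\ a(k))S\big),
\end{equation}
where $(x\ y)$ denotes a transposition and $(x\ x)$ the identity.

To interpret (\ref{move}), give a {\em token} to each of the $M$ objects
outside the head, and mark the tokens held by $S$. An object entering the
head hands its token to the object leaving it. Thus a word of queries that
takes head $a$ to head $a'$ defines a bijection
$g:[N]\setminus a\to[N]\setminus a'$ from initial to final token holders.
This {\em token map} does not depend on $S$, and the word takes $(a,S)$ to
$(a',gS)$.

\begin{lemma}\label{lem:words}
Let $a,a'$ be heads contained in $H\subseteq[N]$. Every bijection
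$[N]\setminus a\to[N]\setminus a'$ that is the identity outside $H$ is the
token map of a word in $H$ taking $a$ to $a'$.
\end{lemma}

\begin{proof}
Write $a=wy$, where $w$ has length $k-1$, and let $\bar w$ be $w$ reversed.
For distinct $x,x'\in H\setminus a$, the word $x\bar w\,x'\bar w\,y\bar w$
restores the head and has token map $(x\ x')$. So every permutation of
$H\setminus a$ is realized by a word that restores the head. Follow a
suitable one by $a'$ in reverse order.
\end{proof}

\subsection{Invariant distribution and mixing time}

The head is an LRU cache of capacity $k$, with invariant distribution
\cite{King}
\[
\pi_k(a)=\prod_{i=1}^k
\frac{\lambda_{a(i)}}{\Lambda-\sum_{i'<i}\lambda_{a(i')}} .
\]
Token maps preserve the uniform distribution of $S$. Hence
$\pi(a,S)=\pi_k(a)/\binom Mm$ is invariant, and it is the only invariant by
Lemma \ref{lem:words}. It is the marginal on $(a,S)$ of the distribution in
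\cite[Corollary 4.1]{Kesidis}.\footnote{The first product in that corollary
should be read with the denominators of $\pi_k$.} With $P_t$ the transition
semigroup, define
\[
d(t)=\max_r\|P_t(r,\cdot)-\pi\|_{\rm TV},\qquad
\tmix(\varepsilon)=\inf\{t:d(t)\leq\varepsilon\}.
\]
A sequence of chains has {\em cutoff} if $\tmix(\varepsilon)$ is, to first
order, independent of $\varepsilon\in(0,1)$.

Let $d_k(t)$ be the same distance for the head alone. Two heads agree once
$k$ distinct objects have been queried. Until then, new objects are queried
at rate at least $\bar\Lambda=\lambda_k+\dots+\lambda_N$. By Markov's
inequality,
\begin{equation}\label{head}
d_k(t)\leq\frac{k}{t\bar\Lambda}\leq\frac{k}{tM\lambda_N}.
\end{equation}

\subsection{Levels and star sums}

Consider complex functions on the $m$-subsets of an $M$-set $U$, with
$\|\cdot\|$ the $L^2$ norm of the uniform distribution. We use three
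standard facts; see \cite{DS} for the first two and \cite{FOW,OV} for the
third.

\begin{itemize}
\item[(F1)] The function space is an orthogonal sum of spaces $V_j$,
$0\leq j\leq\min\{m,M-m\}$. Here $V_j$ is the irreducible
${\rm Sym}(U)$-module of shape $(M-j,j)$, of dimension at most $\binom Mj$.
Polynomials of degree at most $j$ in the indicators ${\bf 1}\{x\in S\}$ lie
in $V_0+\dots+V_j$.
\item[(F2)] The operator $\sum_{\{x,y\}\subseteq U}(1-(x\ y))$ acts on $V_j$
as the scalar $j(M+1-j)$.
\item[(F3)] On restriction to the stabilizer of a point $z$, an irreducible
module of a symmetric group splits into the shapes obtained by removing one
box. The {\em star sum} $X_z=\sum_{x\neq z}(z\ x)$ acts on each summand as
the content (column minus row) of the removed box.
\end{itemize}

Since ${\rm Sym}(U)$ is transitive on $m$-subsets, the projection onto $V_j$
has constant diagonal. So Cauchy-Schwarz gives
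\begin{equation}\label{sup}
\max|\varphi|\leq\binom Mj^{1/2}\|\varphi\|\qquad(\varphi\in V_j).
\end{equation}
By (F3), for $j\geq1$ the self-adjoint operator $X_z$ satisfies
\begin{equation}\label{star}
{\rm spec}(X_z|_{V_j})\subseteq\{M-j-1,\ j-2\}.
\end{equation}

For a function $f$ of the state, write $f_a=f(a,\cdot)$. We say that $f$ has
{\em level} $j$ if $f_a\in V_j$ for every $a$, and we write
$f=\sum_jf^{(j)}$ for the decomposition into levels. Token maps preserve
levels and norms, so $P_t$ preserves levels. Note that $f^{(0)}$ is the
average of $f$ over $S$ and depends only on the head.

\section{Most Recently Used (MRU) eviction}\label{sec:MRU}

Let $k=1$, and let the catalogue be a set $C$ of $M+1$ objects with query
probabilities $q_z>0$. Put $(\tau_{zy}\varphi)(S)=\varphi((y\ z)S)$. This is
an isometry from functions on subsets of $C\setminus\{y\}$ to functions on
subsets of $C\setminus\{z\}$, with inverse $\tau_{yz}$. The transition
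operator of one query is
\[
(Kf)_z=\sum_{y\in C}q_y\,\tau_{zy}f_y .
\]
It is self-adjoint for the norm $\|f\|_q^2=\sum_zq_z\|f_z\|^2$.

\begin{theorem}\label{thm:MRU}
Suppose $s=\sum_zq_z^2\leq\frac12$. Let $j\geq1$ and
$0<u\leq\min\{j\min_zq_z,\frac18\}$. Then every $f$ of level $j$ satisfies
\[
\|Kf\|_q\leq\big(1-(1-2s)u\big)\|f\|_q .
\]
\end{theorem}

\begin{proof}
We split $q$ into a constant part, whose resolvent can be computed exactly,
and a nonnegative remainder. All operators are restricted to level $j$, and
$j'=M-j\geq j$. Let $(Tf)_z=\sum_{y\neq z}\tau_{zy}f_y$. Then $K=(1+T)q$,
where $q$ multiplies $f_z$ by $q_z$.

{\em Step 1: the resolvent of $T$.} Lift $f$ to bijections
$\iota:\{0,\dots,M\}\to C$ by
$\tilde f(\iota)=f(\iota(0),\iota\{1,\dots,m\})$. Then $T$ becomes the star
sum $X_0$ acting by right multiplication. For fixed $\iota(0)$, the function
$\tilde f$ has isotypic type $(j',j)$ under left multiplication, hence also
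under right multiplication by ${\rm Sym}\{1,\dots,M\}$. By (F3), each
eigenvalue of $T$ is the content of a box that can be added to $(j',j)$.
So $T$ is annihilated by
\[
p(v)=(v-j')(v-j+1)(v+2).
\]
Dividing $p(v)-p(T)$ by $v-T$ gives, for $v>j'$,
\[
p(v)(v-T)^{-1}=T^2+(v-M+3)T+(v-j'+1)(v-j+2)-M .
\]
The diagonal blocks of $T^2$ equal $M$. Since $(x\ y)(z\ x)=(z\ y)(x\ y)$,
its off-diagonal blocks are $(T^2)_{zy}=X_y\tau_{zy}$, where $X_y$ is the
star sum on $C\setminus\{z\}$. By (\ref{star}), the eigenvalues of
$X_y+v-M+3$ are among $v-j+2$ and $v-j'+1$. Both are positive and the first
is larger. Define
\[
G=(v+1)(v-T)^{-1},\qquad \psi=\frac{j}{(v+1-j)(v+2)},
\]
\[
\omega=\frac{(v+1)(v-j+2)}{p(v)}=\frac{1+\psi}{v-j'} .
\]
We have shown that
\begin{equation}\label{blocks}
G_{zz}=\omega(v-j'+1)=1+\psi+\omega,\qquad
\|G_{zy}\|\leq\omega\quad(y\neq z).
\end{equation}

{\em Step 2: large eigenvalues.} Suppose $Kf=\beta f$ with $f\neq0$ and
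$\beta>1-u$. Put
\[
q_0=u/j,\qquad \chi_z=q_z/q_0-1\geq0,\qquad v=\beta/q_0-1 .
\]
Since $q_0\leq1/(M+1)$, we have $v>j'$. Since $u\leq\frac18$,
\begin{equation}\label{psi}
\psi\chi_z\leq\frac{\psi}{q_0}=\frac{u}{(\beta-u)(\beta+q_0)}
\leq\frac{32}{21}u\leq\frac4{21}.
\end{equation}
The eigenvalue equation reads $(v+1)f=(1+T)(1+\chi)f$, or equivalently
$(1+\chi)f=G\chi f$. Taking norms and using (\ref{blocks}),
\[
(1-\psi\chi_z)\|f_z\|\leq\omega\sum_y\chi_y\|f_y\|\qquad\mbox{for all }z.
\]
The sum on the right is positive because $f\neq0$. Multiply by
$\chi_z/(1-\psi\chi_z)$, sum over $z$, and cancel that sum to get
\[
v-j'\leq\sum_z\frac{(1+\psi)\chi_z}{1-\psi\chi_z}.
\]
Now subtract $\sum_z\chi_z=1/q_0-M-1$ and multiply by $q_0$. By (\ref{psi}),
\[
\beta-1+u\leq q_0\sum_z\frac{\psi\chi_z(1+\chi_z)}{1-\psi\chi_z}
\leq\frac{21}{17}\cdot\frac{\psi}{q_0}\,s\leq2us .
\]
So every eigenvalue of $K$ is at most $1-(1-2s)u$.

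{\em Step 3: negative eigenvalues.} Since $1+T\geq-1$,
\[
\langle f,Kf\rangle_q\geq-\sum_zq_z^2\|f_z\|^2\geq-\sqrt s\,\|f\|_q^2 .
\]
Finally, $\sqrt s<\frac78\leq1-(1-2s)u$.
\end{proof}

Note that the ratio of the largest to the smallest popularity plays no role.
For uniform $q$ the top eigenvalue at level $j$ is $1-j/(M+1)$, so for
$j\leq(M+1)/8$ only the factor $1-2s$ is lost.

\section{Generalization to $k$RU eviction}

In asymptotic statements, $N\to\infty$ and $\varepsilon\in(0,1)$ is fixed.
The parameters $k$, $B$ and $\lambda_n$ may depend on $N$, subject to
\begin{equation}\label{standing}
\limsup k/N<1,\qquad b=\min\{m,M-m,\sqrt N\}\to\infty .
\end{equation}
By (\ref{head}), we then have $d_k(t)\to0$ whenever $\lambda_Nt\to\infty$.

\subsection{An upper bound for arbitrary popularities}

For a list $w$ of $k-1$ distinct objects, define
\[
\Lambda_w=\sum_{x\notin w}\lambda_x,\qquad
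q^w_x=\frac{\lambda_x}{\Lambda_w}\quad(x\notin w),\qquad
s(w)=\sum_{x\notin w}(q^w_x)^2 .
\]
Then $\pi_k(wy)=\pi_{k-1}(w)q^w_y$. Let
\[
\eta=\sum_w\pi_{k-1}(w)s(w).
\]
This is the stationary probability that two independent draws of rank $k$,
given ranks $1,\dots,k-1$, coincide. Fix $0<\delta\leq\frac18$. Call $w$,
and any state whose head begins with $w$, {\em good} if $s(w)\leq\delta$ and
{\em bad} otherwise. Put
\[
\gamma_j=(1-3\delta)\lambda_N\min\{j,\delta M\}.
\]

As is usual for non-reversible chains \cite{Fill91}, we work with the
symmetric part of the generator $\mathcal L$. For each $w$, its quadratic
form controls an MRU chain on the objects outside $w$.

\begin{proposition}\label{prop:transfer}
If $f$ has level $j\geq1$, then
$-{\rm Re}\,\langle f,\mathcal Lf\rangle_\pi
\geq\gamma_j\|f{\bf 1}_{\rm good}\|_\pi^2$.
\end{proposition}

\begin{proof}
Since $\pi$ is invariant,
\[
-{\rm Re}\,\langle f,\mathcal Lf\rangle_\pi
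=\frac12\sum_{r\neq r'}\pi(r)\mathcal L(r,r')|f(r')-f(r)|^2 .
\]
A query for $x\notin w$ takes $(wy,S)$ to $(xw,(x\ y)S)$, including when
$x=y$. Keeping only these queries, the right-hand side is at least
\[
\frac12\sum_w\pi_{k-1}(w)\Lambda_w
\sum_{x,y\notin w}q^w_xq^w_y\,\|f_{xw}-\tau_{xy}f_{wy}\|^2 .
\]
Fix a good $w$. Let $K$ be the MRU operator on the $M+1$ objects outside
$w$ with $q=q^w$, and put $h_y=f_{wy}$. For each $x$, the sum over $y$ can
only decrease if $f_{xw}$ is replaced by the mean
$\sum_yq_y\tau_{xy}h_y=(Kh)_x$. Hence the inner double sum is at least
$\|h\|_q^2-\|Kh\|_q^2$.

Take $u=\lambda_N\min\{j,\delta M\}/\Lambda_w$. Then $u\leq j\min_xq_x$, and
$u\leq\delta$ because $\Lambda_w\geq M\lambda_N$. By Theorem \ref{thm:MRU},
\[
\tfrac12\Lambda_w\big(\|h\|_q^2-\|Kh\|_q^2\big)
\geq\Lambda_wu(1-2\delta)(1-\tfrac\delta2)\|h\|_q^2
\geq\gamma_j\|h\|_q^2 .
\]
Sum over good $w$ with weights $\pi_{k-1}(w)$.
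\end{proof}

The chain may visit bad states many times before it mixes. The next result
requires only that it spend a small fraction of its time there.

\begin{theorem}\label{thm:upper}
For all query rates, all $k<B<N$, all $0<\delta\leq\frac18$ and all
$t_0,t>0$,
\[
d(t_0+t)\leq\frac{k}{t_0\bar\Lambda}+\frac{\eta}{\delta^2}
+\sum_{1\leq j\leq M/2}\binom Mj^{1/2}
\frac{e^{-(1-\delta)\gamma_jt}}{2\delta\gamma_jt}.
\]
\end{theorem}

\begin{proof}
By (\ref{head}), the law of the state at time $t_0$ is within
$k/(t_0\bar\Lambda)$ of a law $\mu$ whose head marginal is $\pi_k$. Start
the chain $(r_t)$ from $\mu$. Let $Y$ be the time it spends in bad states
during $[0,t]$, and put $W=(1-Y/(\delta t))_+$. The head is stationary, so
\begin{equation}\label{W}
\E_\mu(1-W)\leq\frac{\E_\mu Y}{\delta t}
=\frac{\pi({\rm bad})}{\delta}\leq\frac{\eta}{\delta^2}.
\end{equation}

For complex $z$, the Feynman-Kac semigroup $Q^z_tf(r)=\E_r[e^{-zY}f(r_t)]$
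has generator $\mathcal L-z{\bf 1}_{\rm bad}$. It preserves levels, since
being bad depends only on the head. If ${\rm Re}\,z=\gamma_j$ and $f$ has
level $j$, Proposition \ref{prop:transfer} gives
\[
{\rm Re}\,\langle f,(\mathcal L-z{\bf 1}_{\rm bad})f\rangle_\pi
\leq-\gamma_j\|f\|_\pi^2,
\]
and therefore $\|Q^z_tf\|_\pi\leq e^{-\gamma_jt}\|f\|_\pi$. By Laplace
inversion,
\[
W=\frac1{2\pi i}\int_{{\rm Re}\,z=\gamma_j}
\frac{e^{z(\delta t-Y)}}{\delta t\,z^2}\,dz .
\]
On this line, $\int|z|^{-2}|dz|=\pi/\gamma_j$. So the operator
$Qf(r)=\E_r[Wf(r_t)]$ satisfies, at level $j$,
\begin{equation}\label{Q}
\|Qf\|_\pi\leq\frac{e^{-(1-\delta)\gamma_jt}}{2\delta\gamma_jt}\|f\|_\pi .
\end{equation}

Now let $0\leq f\leq1$ be arbitrary. Then $\E_\mu f^{(0)}(r_t)=\pi(f)$ and
$|f-f^{(0)}|\leq1$, so
\[
|\E_\mu f(r_t)-\pi(f)|\leq\E_\mu(1-W)+\sum_{j\geq1}|\mu(Qf^{(j)})| .
\]
Since $\mu$ has head marginal $\pi_k$, (\ref{sup}) and Cauchy-Schwarz give
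$|\mu(Qf^{(j)})|\leq\binom Mj^{1/2}\|Qf^{(j)}\|_\pi$. The theorem follows
from (\ref{W}), (\ref{Q}) and $\|f^{(j)}\|_\pi\leq1$.
\end{proof}

\begin{corollary}\label{cor:upper}
Under (\ref{standing}), if $\eta\to0$ then
$\tmix(\varepsilon)\leq(1+o(1))\log N/(2\lambda_N)$.
\end{corollary}

\begin{proof}
Take $t_0=\sqrt{\log N}/\lambda_N$, and define $t$ by
$(1-\delta)(1-3\delta)\lambda_Nt=(\frac12+\delta)\log N$. The first two
terms in Theorem \ref{thm:upper} tend to zero. For large $N$ we have
$2\delta\gamma_jt\geq1$ for all $j\geq1$. The summands with $j\leq\delta M$
are then at most $N^{-\delta j}$, and the others total at most
$M2^{M/2}N^{-\delta M/2}$. So $d(t_0+t)\to0$, and $\delta$ may be taken
arbitrarily small.
\end{proof}

\subsection{Small and nearly complete caches}

When $m$ or $M-m$ is below $\sqrt N$, we use path coupling \cite{BD}. Define
\[
\osc f=\max\{|f(a,S)-f(a,(x\ y)S)|\ :\ (a,S)\mbox{ a state},\ x,y\notin a\}.
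\]
Any two $m$-subsets are joined by at most $\min\{m,M-m\}$ transpositions.
Also, the average of $P_tf$ over $S$ is $P_tf^{(0)}$. Hence
\begin{equation}\label{osc}
d(t)\leq d_k(t)+\min\{m,M-m\}\max_{0\leq f\leq1}\osc(P_tf).
\end{equation}

\begin{proposition}\label{prop:small}
Under (\ref{standing}), if $k^2\lambda_1/\Lambda\to0$ then
$\tmix(\varepsilon)\leq(1+o(1))\log b/\lambda_N$.
\end{proposition}

\begin{proof}
Here $\eta\leq\lambda_1/(\Lambda-k\lambda_1)\to0$. By Corollary
\ref{cor:upper}, it suffices to prove the bound with $\min\{m,M-m\}$ in
place of $b$.

Fix a small $\delta>0$ and states $(a,S)$ and $(a,(x\ y)S)$, where
$x\in S$ and $y\notin S\cup a$. Consider a time interval of length
$\ell=k/(\delta\Lambda)$. A {\em configuration} consists of the queries in
this interval for objects other than $x,y$, together with an independent
uniform time in the interval. Call it {\em clean} if these queries avoid
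$a$, are all distinct, and include at least $k$ after the chosen time. The
three conditions fail with probabilities at most
\[
k\lambda_1\ell=o(1),\qquad \lambda_1\Lambda\ell^2=o(1),\qquad
\frac{k}{(\Lambda-2\lambda_1)\ell}=\delta+o(1).
\]

Let $\nu$ be the law of the configuration, restricted to clean ones and
multiplied by $\lambda_N\ell e^{-2\lambda_1\ell}$. For large $N$ its mass is
at least $(1-2\delta)\lambda_N\ell$. Inserting a query for $x$ or for $y$ at
the chosen time gives measures $\nu_x$ and $\nu_y$. The law of the actual
queries dominates $\nu_x+\nu_y$. On this part, feed the second cache the
queries of the first with $x$ and $y$ exchanged. Otherwise feed both caches
the same queries.

In all cases the final heads agree and the final sets differ by at most one
transposition. In a clean configuration, the inserted object ends with the
original token of the $k^{\rm th}$ object queried after it. If that token is
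unmarked, inserting $x$ in the first cache leaves neither $x$ nor $y$
cached. If it is marked, inserting $y$ leaves both cached. So one of the two
insertions makes the final states equal. Therefore
\[
\osc(P_\ell f)\leq\big(1-(1-2\delta)\lambda_N\ell\big)\osc f .
\]
Iterate this and apply (\ref{osc}), noting that $\lambda_N\ell\to0$.
\end{proof}

\subsection{Summable popularities}\label{sec:summable}

Now fix $k$ and an infinite sequence $\lambda_1\geq\lambda_2\geq\dots>0$
with finite sum. The $N$-object system uses the first $N$ rates. A few
objects then receive most of the queries, so a rare object may get its own
token back.

To quantify this, take the infinite catalogue with a stationary head. Insert
one query for an extra object $*$ that holds a token. Let $\theta_k$ be the
probability that $*$ {\em recovers} this token when it leaves the head. We
have $\theta_k<1$, since recovery fails if the next $k$ distinct objects
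queried all lie outside the initial head. Under MRU, recovery means that the
queries just before and just after $*$ coincide. So
\begin{equation}\label{theta1}
\theta_1=\sum_n\lambda_n^2\Big/\Big(\sum_n\lambda_n\Big)^2 .
\end{equation}

A {\em pattern} consists of the queries of the infinite catalogue in
$[0,\ell]$, with a query for $*$ added at an independent uniform time. Let
$H$ be a finite initial segment of the catalogue. Call a pattern
{\em regular} if it uses only $H\cup\{*\}$ and queries at least $k$ distinct
objects on each side of $*$. A regular pattern determines whether $*$
recovers its token, whatever the initial head.

Given a small $\delta>0$, choose first $\ell$ and then $H$, both independent
of $N$, so large that each of the following has probability at least
$1-\delta$:
\begin{itemize}
\item a pattern is regular;
\item an interval of length $\delta\ell$ contains queries for $k$ distinct
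objects and none outside $H$.
\end{itemize}
Regular patterns with recovery then have probability at least
$\theta_k-\delta$. Those without have probability at least
$1-\theta_k-\delta$. In the $N$-object system, for $x\in[N]\setminus H$ and
any event $A$ consisting of regular patterns,
\begin{equation}\label{insert}
\P(\mbox{the queries in $[0,\ell]$ form a pattern in $A$, with $x$ as $*$})
\geq\lambda_x\ell\,\P(A).
\end{equation}
Indeed, by independence of the Poisson processes, the left-hand side is the
right-hand side times $\exp(\ell\sum_{n>N}\lambda_n)$.

We will extract uniform star transpositions from the dynamics and multiply
their norms, as Saloff-Coste and Z\'u\~niga \cite{SZ} do for semi-random
transpositions.

\begin{proposition}\label{prop:summable}
In this setting, if $b\to\infty$ then
\[
\tmix(\varepsilon)\leq(1+o(1))\frac{\log b}{(1-\theta_k)\lambda_N}.
\]
\end{proposition}

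\begin{proof}
A {\em star step} at $z$ exchanges the token of $z$ with that of a uniformly
chosen holder $n$, possibly $z$ itself. Its operator is $(1+X_z)/M$. By
(\ref{star}), its norm on $V_j$ is at most $1-j/M$.

A star step also multiplies $\osc$ by at most $1-1/M$. To see this, let
$S'=(x\ y)S$ with $x\in S$ and $y\notin S$. Pair $(z\ n)S$ with
$(z\ n')S'$, where $n'$ is the image of $n$ under $(x\ y)$. Paired sets
differ by at most one transposition. They coincide for $n=y$ if $z\in S$,
and for $n=x$ if $z\notin S$.

Start from a head $a\subseteq H$, and use a regular pattern without recovery
with $x\notin H$ as $*$. Then $x$ ends with the token initially held by some
$z\in H\setminus a$. The token map is $g\circ(z\ x)$, where $g$ is the
identity outside $H$. The final head $a'$, the map $g$ and the object $z$
depend on the pattern but not on $x$. Let $\nu(a',g,z)$ be the probability
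of the corresponding patterns. By (\ref{insert}), the joint law of the head
and the token map at time $\ell$ dominates
\begin{equation}\label{minor}
\lambda_N\ell\sum_{a',g,z}\nu(a',g,z)\sum_{x\in[N]\setminus H}
[\,a',\,g\circ(z\ x)\,],
\end{equation}
where brackets denote a point mass.

To complete the inner sums to star steps, we need the terms with
$x\in H\setminus a$. Their total weight is at most
$|H|\lambda_N\ell\to0$, and their token maps are the identity outside $H$.
There are finitely many such outcomes, and by Lemma \ref{lem:words} each is
produced by a word in $H$. The probability that exactly this word is queried
in $[0,\ell]$ is bounded below, uniformly in $N$. These events are disjoint
from those used in (\ref{minor}). So for large $N$ the domination still
holds with the inner sum extended to all $M$ objects $x\notin a$.

From an arbitrary head, first wait a time $\delta\ell$. The head then lies
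in $H$ with probability at least $1-\delta$. Hence the evolution over a time
$\ell'=(1+\delta)\ell$ is a mixture of token maps and of star steps composed
with token maps. The mixture does not depend on $S$, and the star steps have
weight at least
\[
(1-\delta)(1-\theta_k-\delta)\lambda_N\ell M\geq\gamma\ell'M,
\qquad\mbox{where }\gamma=(1-\theta_k-3\delta)\lambda_N .
\]
At multiples $t$ of $\ell'$ we obtain
\[
\max_a\|(P_tf^{(j)})_a\|\leq e^{-j\gamma t}\max_a\|f^{(j)}_a\|,\qquad
\osc(P_tf)\leq e^{-\gamma t}\osc f .
\]
By (\ref{sup}) and (\ref{osc}) respectively,
\[
d(t)-d_k(t)\leq\sum_{j\geq1}\big(\sqrt Ne^{-\gamma t}\big)^j,\qquad
d(t)-d_k(t)\leq\min\{m,M-m\}\,e^{-\gamma t}.
\]
So $d(t)\to0$ when $\gamma t=(1+\delta)\log b+o(1)$, and $\delta$ may be
taken arbitrarily small.
\end{proof}

\section{Lower bound and cutoff}

We detect the initial state through its overlap with the current one.
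Averaging over initial contents reduces this to counting fixed points of the
token map.

\begin{lemma}\label{lem:lower}
Assume (\ref{standing}) and start from the head $(1,\dots,k)$. Let $F$ be
the number of tokens that are with their initial holder at time $t=t(N)$.
If $Fb/N\to\infty$ in probability, then $d(t)\to1$.
\end{lemma}

\begin{proof}
Choose the initial set $S$ uniformly, and let $r'\sim\pi$ be independent of
the initial state $r_0$. Then $d(t)$ is at least the total-variation
distance between the laws of $(r_0,r_t)$ and $(r_0,r')$.

Put $\rho=m/M$ and $\sigma^2=\rho(1-\rho)$. For $r=(a,S)$, let
$\xi_r(x)={\bf 1}\{x\in S\}-\rho$ if $x\notin a$, and $\xi_r(x)=0$ if
$x\in a$. Write $\xi=\xi_{r_0}$. For distinct $x,y>k$,
\begin{gather*}
\E\,\xi(x)^2=\sigma^2,\qquad \E\,\xi(x)\xi(y)=-\frac{\sigma^2}{M-1},\\
\E\,\xi(x)^4\leq\sigma^2,\qquad \E\,\xi(x)^2\xi(y)^2\leq\sigma^4 .
\end{gather*}
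The last bound holds because $\xi(x)^2=\rho^2+(1-2\rho){\bf 1}\{x\in S\}$
and the indicators are negatively correlated. Define
\[
Z=\sum_x\xi(x)\xi_{r_t}(x),\qquad Z'=\sum_x\xi(x)\xi_{r'}(x).
\]
Given the head of $r'$, the vector $\xi_{r'}$ has mean zero and covariance
at most $2\sigma^2$ times the identity. Since $\sum_x\xi(x)^2=M\sigma^2$, we
get $\E Z'=0$ and $\Var Z'\leq2M\sigma^4$.

Next condition on the queries, which fixes the token map $g$. Then $Z$ is a
sum of at most $M$ terms $Z_x=\xi(x)\xi(g^{-1}x)$, exactly $F$ of which have
$g^{-1}x=x$. So its conditional mean is at least $(F-2)\sigma^2$. To bound
its variance, let
\[
\mathcal D(\varphi)=\frac12\sum_{\{y,z\}}\|\varphi-(y\ z)\varphi\|^2 .
\]
By (F1) and (F2), $M\Var\varphi\leq\mathcal D(\varphi)$ for every $\varphi$,
and $\mathcal D(Z_x)\leq2M\|Z_x\|^2$. A transposition changes at most four
of the terms $Z_x$, so $\mathcal D(Z)\leq4\sum_x\mathcal D(Z_x)$. The
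conditional variance of $Z$ is therefore at most
\[
8\sum_x\|Z_x\|^2\leq8(F\sigma^2+M\sigma^4).
\]

Choose a deterministic $F_0$ with $F_0b/N\to\infty$ and
$\P(F\geq F_0)\to1$. Since $\sigma^2\geq b/(2N)$ and $\sqrt M\leq N/b$, we
have $F_0\sigma^2\to\infty$ and $M/F_0^2\to0$. By Chebyshev's inequality,
$\P(Z\geq F_0\sigma^2/2)\to1$ while $\P(Z'\geq F_0\sigma^2/2)\to0$.
\end{proof}

The lower bound also needs many objects to have nearly the smallest rate:
\begin{equation}\label{flat}
\liminf_{N\to\infty}\frac1N\#\{n\leq N:\lambda_n\leq(1+\delta)\lambda_N\}>0
\qquad\mbox{for every }\delta>0 .
\end{equation}

\begin{theorem}\label{thm:cutoff}
Assume (\ref{standing}) and (\ref{flat}). For every $\varepsilon\in(0,1)$,
\[
\tmix(\varepsilon)\sim\frac{\log b}{(1-\theta)\lambda_N}
\]
in each of the following cases:
\begin{itemize}
\item[(i)] $\eta\to0$ and $b=\sqrt N$, with $\theta=0$;
\item[(ii)] $k^2\lambda_1/\Lambda\to0$, with $\theta=0$;
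\item[(iii)] $k$ is fixed and the rates are the first $N$ terms of a fixed
summable sequence, with $\theta=\theta_k$.
\end{itemize}
\end{theorem}

\begin{proof}
The upper bounds are Corollary \ref{cor:upper} and Propositions
\ref{prop:small} and \ref{prop:summable}. For the lower bounds, fix a small
$\delta>0$ and let $I=\{x>k:\lambda_x\leq(1+\delta)\lambda_N\}$. By
(\ref{standing}) and (\ref{flat}), $|I|$ is of order $N$.

In cases (i) and (ii), define $t$ by
$(1+\delta)\lambda_Nt=(1-\delta)\log b$. An object that is not queried keeps
its token. The number of such objects in $I$ is a sum of independent
indicators with mean at least $|I|b^{\delta-1}$. So $Fb/N\to\infty$ in
probability, and Lemma \ref{lem:lower} applies.

In case (iii), take $\ell$ and $H$ from Section \ref{sec:summable}. For
large $N$, the sets $I$ and $H$ are disjoint. Divide time into intervals of
length $\ell$, and choose a multiple $t$ of $\ell$ with
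\[
(1+\delta)(1-\theta_k+\delta)\lambda_Nt=(1-\delta)\log b+o(1).
\]
Say that an interval {\em disturbs} $x\in I$ if it contains a query for $x$
but is not a regular pattern with recovery having $x$ as $*$. An object that
is never disturbed holds its own token at time $t$. By (\ref{insert}), one
interval disturbs $x$ with probability
$p_x\leq\lambda_x\ell(1-\theta_k+\delta)$. For $x\neq y$, it disturbs both
with probability at most $\lambda_x\lambda_y\ell^2$. So it disturbs neither
with probability at most $(1-p_x)(1-p_y)(1+O(\lambda_N^2))$.

The intervals are independent. Also $t\lambda_N^2=O(\lambda_N\log N)\to0$,
because $N\lambda_N$ is bounded. Hence the number $F'$ of undisturbed
objects in $I$ satisfies
\[
\E F'\geq(1-o(1))|I|b^{\delta-1},\qquad
\Var F'\leq\E F'+o\big((\E F')^2\big).
\]
Since $F\geq F'$, Lemma \ref{lem:lower} applies again. In all three cases,
let $\delta\to0$.
\end{proof}

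\section{Results for Zipf popularity}

\begin{corollary}\label{cor:zipf}
Let $\lambda_n=n^{-\alpha}$ with $\alpha\geq0$ fixed, and let
$\varepsilon\in(0,1)$.
\begin{itemize}
\item[(a)] If $k\to\infty$, $\limsup k/N<1$ and
$\min\{B-k,N-B\}\geq\sqrt N$, then
$\tmix(\varepsilon)\sim\frac12N^\alpha\log N$.
\item[(b)] If $k$ is fixed and $b\to\infty$, then
\[
\tmix(\varepsilon)\sim
\begin{cases}
N^\alpha\log b&\mbox{if }\alpha\leq1,\\
N^\alpha\log b/(1-\theta_k)&\mbox{if }\alpha>1,
\end{cases}
\]
and for MRU $\theta_1=\zeta(2\alpha)/\zeta(\alpha)^2$.
\end{itemize}
\end{corollary}

\begin{proof}
Zipf rates satisfy (\ref{flat}). Part (b) follows from (\ref{theta1}) and
cases (ii) and (iii) of Theorem \ref{thm:cutoff}. For (a), we must show that
$\eta\to0$.

Exchanging two adjacent entries of a head so that the more popular comes
first does not decrease $\pi_k$. So for each integer $L\geq0$, the
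probability $\pi_k(a(i)\leq L)$ is nonincreasing in $i$. These $k$
probabilities sum to at most $L$, so $\pi_k(a(k)\leq L)\leq L/k$. Since
$\eta$ is the mean of $q^w_y$ under $\pi_k(wy)$, and
$\Lambda_w\geq\bar\Lambda$,
\[
\eta\leq L/k+\lambda_{L+1}/\bar\Lambda .
\]
For some $c\in(0,1)$ and all large $N$ we have $N\geq(1+c)k$, and hence
$\bar\Lambda\geq ck(2k)^{-\alpha}$. Taking $L=\lfloor\delta k\rfloor$ gives
$\eta\leq\delta+(2/\delta)^\alpha/(ck)$. Let $k\to\infty$ and then
$\delta\to0$.
\end{proof}

Multiplying by $\Lambda$ converts time to a mean number of queries. For
example, take the exponent $\alpha=0.75$ used in \cite{Kesidis}, with
$B\leq N/2$ and $B-k\geq\sqrt N$. Then $k$RU mixes after about $2N\log N$
queries, whatever $k$ is. By the first inequality of (\ref{head}) with
$k=B$, LRU needs only $O(B)$ queries. For $\alpha=2$ and the same
capacities, MRU mixes at time $\frac56N^2\log N$, while LRU needs time
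$O(B^2)$.

The slowdown is already present at $k=B-1$. Starting with object $N$ in $S$
shows that $d(t)\geq e^{-\lambda_Nt}-m/M$. So even for $m=1$, a time of
order at least $1/\lambda_N$ is needed when $M$ is large.

\section{Summary}

Under the IRM, we determined the mixing time of a $k$RU cache to first order
and proved cutoff, in the three cases of Theorem \ref{thm:cutoff}. For Zipf
popularities these cover every exponent, in the ranges of $k$ and $B$ given
in Corollary \ref{cor:zipf}. For MRU they cover every capacity with
$B\to\infty$ and $N-B\to\infty$.

Some cases remain open. Suppose the rates are Zipf, (\ref{standing}) holds,
$k\to\infty$ and $b<\sqrt N$, and case (ii) does not apply. Then our proofs
only place $\lambda_N\tmix$ between $(1-o(1))\log b$ and
$(\frac12+o(1))\log N$. We have not treated $k/N\to1$. Nor do we claim
cutoff for the chain that records the order of all $B$ cached objects. Two
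such orders with the same $(a,S)$ agree once every object of $S$ has been
queried. So the distance to stationarity of that chain at time $t+t'$ lies
between $d(t+t')$ and $d(t)+me^{-\lambda_Nt'}$.

\end{document}
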